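\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\exc}{\mathrm{exc}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sgn}{\mathrm{sign}}
\newcommand{\Tr}{\mathrm{Tr}}
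\newcommand{\ee}{\mathsf{e}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Cost of Optimal Error in Learning Halfspaces\\ with a Constant Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the complexity of agnostically learning $\gamma$-margin halfspaces depends on the excess error $\eps$ when $\gamma$ is fixed. Diakonikolas, Kane and Manurangsi showed that error $1.01\cdot\opt_\gamma+\eps$ is achievable in time $f(1/\gamma)\poly(d/\eps)$, and that removing the factor $1.01$ is W[1]-hard for \emph{proper} learners. We ask whether an \emph{improper} learner can remove it, and give a negative answer. Assuming exponential hardness of Continuous LWE, every learner with error $\opt_\gamma+\eps$ needs time $(1/\eps)^{\tilde\Omega(1/\sqrt\gamma)}$, for each small constant $\gamma$.

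For statistical query algorithms we prove this bound unconditionally, and it holds even under Massart noise of any constant rate. In that setting the exponent is tight up to a logarithmic factor: we give a proper statistical query learner that reaches the optimal error in time $\poly(d)\cdot(1/\eps)^{O(1/\sqrt\gamma)}$. Our lower bounds encode linear equations over number fields of bounded root discriminant as halfspaces whose margin does not depend on the degree of the field.
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Background and Problem Definition}

Let $\B_d$ be the Euclidean unit ball, and let $\D$ be an unknown distribution on $\B_d\times\{\pm1\}$. A vector $\bw\in\B_d$ defines the halfspace $h_\bw(\bx)=\sgn(\ip{\bw}{\bx})$. We write
\[
\err^\D_{0-1}(h)=\pr_{\D}[h(\bx)\ne y],\qquad
\err^\D_\gamma(\bw)=\pr_\D[y\ip{\bw}{\bx}\le\gamma],\qquad
\opt^\D_\gamma=\min_{\bw\in\B_d}\err^\D_\gamma(\bw).
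\]
An \emph{$\alpha$-agnostic learner} receives $\gamma$, $\eps$ and independent samples from $\D$. With probability $9/10$, it must return a hypothesis $h$ with $\err^\D_{0-1}(h)\le\alpha\cdot\opt^\D_\gamma+\eps$. It is \emph{proper} if $h$ is always a halfspace. An improper learner may return any $h$ that can be evaluated within its running time.

Diakonikolas, Kane and Manurangsi~\cite{DKM19} discovered a sharp difference between $\alpha=1$ and $\alpha>1$. For $\alpha=1.01$ they gave a proper learner with running time $\poly(d/\eps)\cdot2^{\tilde O(1/\gamma^2)}$. This is \emph{fixed-parameter tractable}: the margin affects a leading factor, but not the exponent of $1/\eps$. For $\alpha=1$ they showed that no proper learner is fixed-parameter tractable unless W[1] is contained in randomized FPT.

Their hard distributions have support of size $\poly(d)$, so an improper learner can solve them by memorization. Moreover, for constant $\eps$, their work shows that improper learners are much faster than proper ones under the Exponential Time Hypothesis. This suggests the following question.
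\begin{quote}\em
Is the difference between $\alpha=1$ and $\alpha=1.01$ caused by properness? If any hypothesis is allowed, must the exponent of $1/\eps$ still grow as the margin shrinks, and how fast?
\end{quote}

We also consider a milder form of noise. For $\eta\le1/2$, we say that $\D$ has \emph{$\eta$-Massart noise} with respect to $\bw^\ast\in\B_d$ if $\pr[y\ne h_{\bw^\ast}(\bx)\mid\bx]\le\eta$ almost surely. The case $\eta=1/2$ says only that $h_{\bw^\ast}$ is a Bayes-optimal classifier. We say that $\D$ has \emph{hard margin} $\gamma$ if $|\ip{\bw^\ast}{\bx}|>\gamma$ almost surely. When both conditions hold, $\opt_\gamma^\D=\err^\D_\gamma(\bw^\ast)$ is the Bayes error.

\subsection{Related and Prior Work}

For $\alpha=1$, Ben-David and Simon~\cite{BS00} gave a proper learner with running time $\poly(d)\cdot(1/\eps)^{\tilde O(1/\gamma^2)}$. The kernel method of Shalev-Shwartz, Shamir and Sridharan~\cite{SSS11} is improper and runs in time $\poly(d)\cdot(1/\eps)^{\tilde O(1/\gamma)}$; see~\cite[Section 1.2]{Dan15}. The latter bound is sometimes written as $\poly(d/\eps)\cdot2^{\tilde O(1/\gamma)}$, for instance in~\cite{DKM19}. In that form the tilde hides a factor $\log(1/\eps)$, and our results show that it cannot be read as hiding only powers of $\log(1/\gamma)$. For $\alpha=1+\delta$, the proper running time was improved to $\poly(d/\eps)\cdot(1/\delta)^{O(1/\gamma^2)}$ in~\cite{DKM20}.

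Many hardness results apply to improper learning of noisy halfspaces~\cite{KKMS08,SSS11,Dan16,CKMY20,DK22,NT22,DKMR22,Tie23}. In these constructions the margin tends to zero as the instances grow, so they do not exclude time $f(1/\gamma)\poly(d/\eps)$. We are not aware of an earlier lower bound that does.

With Massart noise and a hard margin, error $\eta+\eps$ is achievable in polynomial time~\cite{DGT19,CKMY20,CKST24,DZ24}. This can be far above the Bayes error. To our knowledge, the fastest known way to reach the Bayes error, as a function of $\gamma$ and $\eps$, was to run the agnostic kernel method.

Our hard instances are related to recent work in communication complexity. Point--line incidence over the integers has no constant-cost randomized protocol~\cite{GHRS26}. Goh and Hatami~\cite{GH26} showed that it does have one over suitable grids of algebraic integers, and Adibelli and Tomon~\cite{AT26} followed their method for hyperplanes. Constant cost implies constant margin, so the qualitative phenomenon behind our Lemma~\ref{lem:embed} is due to these works. We prove a quantitative version directly. Peikert and Rosen~\cite{PR07} had earlier used the same kind of number fields, with non-uniform advice, in lattice cryptography.

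\subsection{Our Contributions}

Our main result is that the exponent of $1/\eps$ must grow polynomially in $1/\gamma$ for every learner.

\begin{theorem}\label{thm:intro-agnostic}
Assume that Continuous LWE requires circuits of exponential size. Then, for every sufficiently small constant $\gamma>0$, any $1$-agnostic learner for $\gamma$-margin halfspaces, proper or improper, needs time $(1/\eps)^{\tilde\Omega(1/\sqrt\gamma)}$. In particular, no $1$-agnostic learner runs in time $f(1/\gamma)\poly(d/\eps)$, for any function $f$.
\end{theorem}

Here the tilde hides only powers of $\log(1/\gamma)$. The precise statement is Theorem~\ref{thm:clwe}. Our reduction also applies to ordinary LWE (Corollary~\ref{cor:lwe}): a learner with running time $2^{\poly(1/\gamma)}\poly(d/\eps)$ would give circuits of size $2^{m^{1-\Omega(1)}}$ for LWE in dimension $m$.

Our second result shows that the same obstacle arises from very mild noise, and that for such noise $1/\sqrt\gamma$ is the right exponent in the statistical query (SQ) model.

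\begin{theorem}\label{thm:intro-massart}
There is a proper SQ algorithm that learns halfspaces with hard margin $\gamma$ and $\eta$-Massart noise, for any $\eta\le1/2$, to error $\opt^\D_\gamma+\eps$ in time $\poly(d)\cdot(1/\eps)^{O(1/\sqrt\gamma)}$. Conversely, fix any $\eta>0$. For all small $\gamma$ and all $\eps\le\gamma^{C_\eta}$, where $C_\eta$ depends only on $\eta$, every SQ algorithm for this problem, proper or improper, has complexity $(1/\eps)^{\Omega(1/(\sqrt\gamma\log(1/\gamma)))}$.
\end{theorem}

The two parts are Theorems~\ref{thm:alg} and~\ref{thm:sq}. The lower bound is unconditional, and it applies to agnostic SQ learners as well. The algorithm improves the exponent of the kernel method quadratically, while also being proper. It does not need a hard margin if the benchmark is $\err^\D_\gamma(\bw^\ast)$.

For arbitrary label noise we do not determine the exact exponent. Theorem~\ref{thm:intro-agnostic} and the kernel method place it between $\tilde\Omega(\gamma^{-1/2})$ and $\tilde O(\gamma^{-1})$.

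\begin{remark}
A $(1+\delta)$-agnostic learner run with $\eps=\delta$ has error at most $\opt^\D_\gamma+2\delta$. Hence, under the assumption of Theorem~\ref{thm:intro-agnostic}, the factor $(1/\delta)^{O(1/\gamma^2)}$ of~\cite{DKM20} cannot be replaced by $f(1/\gamma)\poly(1/\delta)$, even by an improper learner.
\end{remark}

\subsection{Our Techniques}

\paragraph{Overview of the Algorithm.}
We follow the certificate framework of~\cite{DKTZ20}. To show that a candidate $\bw$ is suboptimal, we look for nonnegative weights on the examples under which $h_\bw$ is wrong more often than it is right. The weighted mean of $y\bx$ then points from $\bw$ towards $\bw^\ast$.

Consider the region where $h_\bw$ predicts $-1$. The ideal weight there is the indicator of $\ip{\bw^\ast}{\bx}>\gamma$, which takes degree about $\log(1/\eps)/\gamma$ to approximate. Under Massart noise, however, extra weight on the positive side only helps. It therefore suffices to use a polynomial that is small on $[-1,0]$ and at least $1$ on $[\gamma,1]$. Such a one-sided approximation has degree $O(\log(1/\eps)/\sqrt\gamma)$; Kanade and Thaler~\cite{KT14} used this saving for reliable learning. We find the weights by an eigenvector computation over random features, and divide them by $|\ip{\bw}{\bx}|$ as in~\cite{CKMY20,CKST24}.

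\paragraph{Overview of the Lower Bounds.}
We must hide a secret that takes time $2^{\Omega(m)}$ to find, with $m\to\infty$, in a halfspace whose margin stays fixed. The halfspace needs only an exponentially small advantage, so it may predict $+1$ on a very rare event. The difficulty is that $\opt_\gamma^\D$ charges for every point inside the margin. If the rare event is a large deviation of a sum, then near misses are much more likely than the event itself, and this charge wipes out the advantage. We need a rare event that has no near misses.

Linear equations over a number field provide one. Let $K$ be a totally real field of large degree $M$ and bounded root discriminant. It has $2^M$ integers whose conjugates have constant average size. On the other hand, the conjugates of any nonzero integer have mean square at least $1$. So an equation $s_1a_1+\dots+s_na_n=t$ in small integers either holds exactly, or fails by a constant amount on average over the $M$ conjugates. Squaring the residual gives a halfspace with margin $\Omega(1/n^2)$. A random $t$ satisfies the equation with probability $\eps=n^{-O(M)}$, while the secret $(s_1,\dots,s_n)$ has $Mn$ bits. The ratio of these exponents is about $n\approx1/\sqrt\gamma$.

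For the SQ bound, we perturb the noise rate slightly so as to erase the few frequencies that reveal the secret. For the computational bound, we write an inner product modulo a power of two in terms of a few such equations, and guess their right-hand sides. This step resembles the Merlin--Arthur protocols for inner product of~\cite{AW09,Rub18}, with Merlin's message chosen at random.

\subsection{Preliminaries}

We write $\|\cdot\|_2$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\ee(t)=e^{2\pi it}$. The nearest integer to $t$ is $\lfloor t\rceil$. Logarithms are base two unless written $\ln$.

An SQ algorithm~\cite{Kea98} accesses $\D$ only through queries $\chi:\B_d\times\{\pm1\}\to[-1,1]$. A query of tolerance $\tau$ is answered by an arbitrary number within $\tau$ of $\E_\D[\chi]$. The complexity of the algorithm is the larger of its number of queries and $1/\tau$. By Hoeffding's inequality, $T$ adaptive queries can be simulated with probability $0.99$ using $O(T\log(2T)/\tau^2)$ samples.

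\section{Proper Learning to Optimal Error under Massart Noise}\label{sec:alg}

This section proves the upper bound of Theorem~\ref{thm:intro-massart}, in the following stronger form.

\begin{theorem}\label{thm:alg}
Let $\gamma\in(0,1)$ and $\eps\in(0,1/2)$. Suppose that $\D$ has $\frac12$-Massart noise with respect to $\bw^\ast\in\B_d$. There is an algorithm with running time and sample complexity $\poly(d)\cdot(1/\eps)^{O(1/\sqrt\gamma)}$ that, with probability $9/10$, returns $\bw$ with $\err^\D_{0-1}(h_\bw)\le\err^\D_\gamma(\bw^\ast)+\eps$. It can be implemented in the SQ model with the same complexity.
\end{theorem}

We prove this with $2\eps$ in place of $\eps$. Let $\mu(\bx)=\E[y\mid\bx]$. The noise condition implies that $\mu(\bx)\ip{\bw^\ast}{\bx}\ge0$ almost surely. Define
\[
\exc(\bw)=\E\Big[|\mu(\bx)|\cdot\one\big\{|\ip{\bw^\ast}{\bx}|>\gamma,\ h_\bw(\bx)\ne h_{\bw^\ast}(\bx)\big\}\Big].
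\]
Every point with $|\ip{\bw^\ast}{\bx}|\le\gamma$ is a margin error of $\bw^\ast$. At any other point, disagreeing with $h_{\bw^\ast}$ raises the conditional error by exactly $|\mu(\bx)|$. Hence
\begin{equation}\label{eq:exc}
\err^\D_{0-1}(h_\bw)\le\err^\D_\gamma(\bw^\ast)+\exc(\bw).
\end{equation}
Throughout the section we use the parameters
\[
\delta=\frac{\sqrt\eps}{10},\quad
k=\Big\lceil\frac{\ln(2/\delta)}{\sqrt\gamma}\Big\rceil,\quad
V=2^{7k},\quad
R=\Big\lceil\frac{100V}{\delta^2}\Big\rceil,\quad
\kappa=\frac{\eps}{600V},\quad
\zeta=\frac{\gamma\eps}{6}.
\]
Each of $V$, $R$, $1/\kappa$ and $1/\zeta$ is at most $(1/\eps)^{O(1/\sqrt\gamma)}$.

\subsection{One-Sided Approximation by Random Features}

Let $p(t)=\delta\,T_k(1+2t)=\sum_{j=0}^kp_jt^j$, where $T_k$ is the Chebyshev polynomial of degree $k$. Recall that $|T_k|\le1$ on $[-1,1]$ and that $T_k$ increases on $[1,\infty)$. Also $T_k(1+2\gamma)\ge\frac12(1+2\sqrt\gamma)^k\ge\frac12e^{k\sqrt\gamma}$. Therefore
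\begin{equation}\label{eq:p}
|p|\le\delta\ \text{ on }[-1,0],\qquad p\ge1\ \text{ on }[\gamma,1].
\end{equation}
All roots of $p$ are negative, so its coefficients are nonnegative. Their sum is $p(1)\le T_k(3)\le6^k$.

We use a bounded variant of the product features of Kar and Karnick~\cite{KK12}. To draw one feature, choose $J\in\{0,\dots,k\}$ uniformly and independent standard Gaussians $\bg_1,\dots,\bg_J\in\R^d$, and set
\[
\varphi(\bx)=\prod_{l=1}^J\|\bx\|_2\,\sgn(\ip{\bg_l}{\bx}).
\]
Let $\Phi=R^{-1/2}(\varphi_1,\dots,\varphi_R)$ consist of $R$ independent features. Note that $\|\Phi(\bx)\|_2\le1$ on $\B_d$.

\begin{lemma}\label{lem:features}
With probability at least $0.96$ over $\Phi$, for each $\sigma\in\{\pm1\}$ there is $\bc_\sigma\in\R^R$ such that
\[
\|\bc_\sigma\|_2^2\le100V\qquad\text{and}\qquad
\E_\bx\Big[\big(\ip{\bc_\sigma}{\Phi(\bx)}-p(\sigma\ip{\bw^\ast}{\bx})\big)^2\Big]\le\delta^2 .
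\]
\end{lemma}
\begin{proof}
Attach to the feature $\varphi$ the coefficient $c=(k+1)\,p_J\prod_{l=1}^J\big(\sqrt{\pi/2}\,\sigma\ip{\bg_l}{\bw^\ast}\big)$. A standard Gaussian $\bg$ satisfies $\E[\ip{\bg}{\bw^\ast}\|\bx\|_2\,\sgn(\ip{\bg}{\bx})]=\sqrt{2/\pi}\,\ip{\bw^\ast}{\bx}$. Thus $\E[c\,\varphi(\bx)]=p(\sigma\ip{\bw^\ast}{\bx})$ for every $\bx$. Moreover, $\E[c^2]\le(k+1)(\pi/2)^k36^k\le V$.

Let $\bc_\sigma=R^{-1/2}(c_1,\dots,c_R)$. Then $\ip{\bc_\sigma}{\Phi(\bx)}$ is an average of $R$ independent unbiased estimates, each of variance at most $V$. So the two quantities in the statement have expectations at most $V$ and $V/R\le\delta^2/100$. Apply Markov's inequality to each of them, for each $\sigma$.
\end{proof}

\subsection{The Algorithm and Its Analysis}

Fix $\Phi$ satisfying Lemma~\ref{lem:features}. A candidate $\bw\in\B_d$ partitions the ball into three regions,
\[
U_0=\{\bx:|\ip{\bw}{\bx}|\le\zeta\}\qquad\text{and}\qquad U_\sigma=\{\bx:\sigma\ip{\bw}{\bx}<-\zeta\}\quad(\sigma=\pm1).
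\]
On $U_\sigma$ the candidate predicts $-\sigma$. Evidence against this prediction is collected in the matrix
\[
\bA_\sigma=\E\big[\sigma y\,\one_{U_\sigma}(\bx)\,\Phi(\bx)\Phi(\bx)^T\big].
\]
The algorithm turns the top eigenvectors of these two matrices into weights.

\begin{algorithm}[ht]
\caption{Proper Learner with Optimal Error}\label{alg:main}
\begin{algorithmic}[1]
\State Draw $\Phi$ and set $\bw=\mathbf 0$.
\For{$\lceil16/(\kappa^2\zeta^4)\rceil+1$ rounds}
\State Add $\bw$ to the list of candidates.
\For{$\sigma\in\{\pm1\}$}
\State Compute a symmetric estimate $\widehat\bA_\sigma$ with $\|\widehat\bA_\sigma-\bA_\sigma\|_2\le\kappa/4$.
\State Let $\bu_\sigma$ be a top unit eigenvector of $\widehat\bA_\sigma$. If its eigenvalue is below $3\kappa/4$, set $\bu_\sigma=\mathbf 0$.
\EndFor
\State Let $\omega(\bx)=\kappa$ on $U_0$, and $\omega(\bx)=\ip{\bu_\sigma}{\Phi(\bx)}^2/|\ip{\bw}{\bx}|$ on $U_\sigma$.
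\State Compute an estimate $\widehat\bv$ of $\bv=\E[\omega(\bx)\,y\bx]$ with $\|\widehat\bv-\bv\|_2\le\kappa\zeta/4$.
\State Replace $\bw$ by the Euclidean projection of $\bw+(\kappa\zeta^3/8)\widehat\bv$ onto $\B_d$.
\EndFor
\State Estimate the error of every candidate to within $\eps/2$, and \Return the best one.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:progress}
In any round in which $\exc(\bw)>\eps$, we have $\ip{\bv}{\bw^\ast-\bw}\ge\kappa\zeta$.
\end{lemma}
\begin{proof}
We have $\omega\ge0$ and $\mu(\bx)\ip{\bw^\ast}{\bx}\ge0$, so we may keep only the contribution of $U_0$ to $\ip{\bv}{\bw^\ast}$. On $U_\sigma$ we have $-\ip{\bw}{\bx}/|\ip{\bw}{\bx}|=\sigma$. These observations give
\begin{equation}\label{eq:progress}
\ip{\bv}{\bw^\ast-\bw}\ \ge\ \kappa\,\E\big[\one_{U_0}(\bx)\,|\mu(\bx)|\,|\ip{\bw^\ast}{\bx}|\big]
+\sum_{\sigma=\pm1}\bu_\sigma^T\bA_\sigma\bu_\sigma-\kappa\zeta .
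\end{equation}
Each term $\bu_\sigma^T\bA_\sigma\bu_\sigma$ is zero if $\bu_\sigma=\mathbf 0$, and is at least $\kappa/2$ otherwise.

One of the three regions contributes more than $\eps/3$ to $\exc(\bw)$. If it is $U_0$, then the first term of~\eqref{eq:progress} is at least $\kappa\gamma\eps/3=2\kappa\zeta$, and we are done.

Suppose instead that it is $U_\sigma$. Let $U^+$ be the part of $U_\sigma$ where $\sigma\ip{\bw^\ast}{\bx}>\gamma$, and let $U^-$ be the part where $\sigma\ip{\bw^\ast}{\bx}\le0$. Then $\E[|\mu|\one_{U^+}]>\eps/3$, and $\sigma\mu=|\mu|$ on $U_\sigma\setminus U^-$. Put $P(\bx)=\ip{\bc_\sigma}{\Phi(\bx)}$. By~\eqref{eq:p}, Lemma~\ref{lem:features} and the triangle inequality in $L^2$,
\[
\bc_\sigma^T\bA_\sigma\bc_\sigma\ \ge\ \E\big[|\mu|\one_{U^+}P^2\big]-\E\big[\one_{U^-}P^2\big]
\ \ge\ \big(\sqrt{\eps/3}-\delta\big)^2-(2\delta)^2\ \ge\ \eps/6 .
\]
Since $\|\bc_\sigma\|_2^2\le100V$, the top eigenvalue of $\bA_\sigma$ is at least $\kappa$. Hence $\bu_\sigma\ne\mathbf 0$, and the right-hand side of~\eqref{eq:progress} is at least $\kappa/2-\kappa\zeta\ge\kappa\zeta$.
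\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Since $0\le\omega\le1/\zeta$, we have $\|\widehat\bv\|_2\le2/\zeta$. Consider a round with $\exc(\bw)>\eps$. Lemma~\ref{lem:progress} and $\|\bw^\ast-\bw\|_2\le2$ give $\ip{\widehat\bv}{\bw^\ast-\bw}\ge\kappa\zeta/2$. Projection onto $\B_d$ does not increase the distance to $\bw^\ast$. So the update decreases $\|\bw-\bw^\ast\|_2^2$ by at least
\[
2\cdot\frac{\kappa\zeta^3}{8}\cdot\frac{\kappa\zeta}{2}-\Big(\frac{\kappa\zeta^3}{8}\cdot\frac2\zeta\Big)^2=\frac{\kappa^2\zeta^4}{16}.
\]
The squared distance starts at most $1$, so some candidate has $\exc(\bw)\le\eps$. By~\eqref{eq:exc}, the output has error at most $\err^\D_\gamma(\bw^\ast)+2\eps$.

All estimates can be obtained from statistical queries. Tolerance $\kappa/(4R)$ suffices for the entries of $\bA_\sigma$, and tolerance $\kappa\zeta^2/(4\sqrt d)$ suffices for the coordinates of $\zeta\bv$. The running time and the cost of simulating the queries are therefore $\poly(d,R,1/\kappa,1/\zeta)$. The total failure probability is at most $0.04+0.01$.
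\end{proof}

\section{Hardness Results for Improper Learners}\label{sec:lb}

We begin with precise statements of the two lower bounds. The first is unconditional.

\begin{theorem}\label{thm:sq}
There are absolute constants $c,C,\gamma_0>0$ with the following property. Let $0<\eta\le1/4$, $0<\gamma\le\gamma_0$ and $0<\eps\le\gamma^{C\log(1/\eta)}$. For some $d=O(\log(1/\eps)/\gamma)$, every SQ algorithm that achieves error $\opt^\D_\gamma+\eps$ with probability $9/10$, on all $d$-dimensional distributions with $\eta$-Massart noise and hard margin $\gamma$, has complexity at least
\[
(1/\eps)^{c/(\sqrt\gamma\,\log(1/\gamma))}.
\]
\end{theorem}

The second holds for all algorithms. It relies on the Continuous LWE (CLWE) problem of Bruna, Regev, Song and Tang~\cite{BRST21}. A CLWE sample with secret $\bz\in\R^m$ is a pair $(\bg,b)$, where $\bg\sim\mathcal N(0,\frac1{2\pi}I_m)$ and $b=\ip{\bz}{\bg}+\nu\bmod1$, with independent noise $\nu\sim\mathcal N(0,\frac1{8\pi})$. In a \emph{null} sample, $b$ is uniform in $\R/\Z$ and independent of $\bg$.

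\begin{assumption}[Exponential hardness of CLWE]\label{ass:clwe}
There is $c_0>0$ such that, for all sufficiently large $m$, no randomized circuit of size $2^{c_0m}$ does both of the following. It accepts independent CLWE samples with probability at least $2/3$, for every secret of norm $2\sqrt m$, and it accepts null samples with probability at most $1/3$.
\end{assumption}

For these parameters,~\cite{BRST21} give a quantum reduction to CLWE from approximating worst-case lattice problems in dimension $m$ within polynomial factors. The best known algorithms for those problems take time $2^{\Omega(m)}$. We state the assumption for circuits because our reduction receives a number field as advice.

\begin{theorem}\label{thm:clwe}
Under Assumption~\ref{ass:clwe}, there are $c,\gamma_0>0$ such that, for every fixed $\gamma\in(0,\gamma_0]$, no $1$-agnostic learner for $\gamma$-margin halfspaces runs in time
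\[
\poly(d)\cdot(1/\eps)^{c/(\sqrt\gamma\,\log^{7/2}(1/\gamma))}
\]
for all $d$ and $\eps$. The polynomial in $d$ may depend arbitrarily on $\gamma$.
\end{theorem}

\subsection{Equations over Number Fields as Halfspaces}\label{ssec:fields}

Both proofs use the same embedding. It rests on two published facts.

\begin{fact}[Golod--Shafarevich~\cite{GS64}; see~\cite{Roq67}]\label{fact:gs}
There is an absolute constant $\rho\ge1$ such that, for every power of two $M$, there is a totally real number field $K$ of degree $M$ with discriminant $\Delta_K\le\rho^M$.
\end{fact}

These are subfields of an infinite $2$-class field tower over a real quadratic field. Its Galois group is an infinite pro-$2$ group, so every power of two occurs as a degree.

\begin{fact}[{\cite[Lemmas 3.2 and 4.1]{MR07}}]\label{fact:smooth}
Let $\Lambda\subset\R^M$ be a full-rank lattice such that every nonzero vector of its dual has length at least $\sqrt M/\rho$. If $\bg\sim\mathcal N(0,\frac{\rho^2}{2\pi}I_M)$, then $\bg\bmod\Lambda$ is within total variation distance $2^{-M-1}$ of uniform on $\R^M/\Lambda$.
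\end{fact}

Fix $K$ as in Fact~\ref{fact:gs}. We identify $z\in K$ with its vector of real conjugates $(z[1],\dots,z[M])$, so that multiplication is coordinatewise. For $z\in\R^M$, put
\[
\Tr(z)=\sum_{i=1}^Mz[i],\qquad|z|_p=\Big(\frac1M\sum_{i=1}^M|z[i]|^p\Big)^{1/p}.
\]
The ring of integers $\cO$ is a lattice in $\R^M$. Its dual lattice $\cO^\vee=\{z:\Tr(z\cO)\subseteq\Z\}$ is the inverse different, a fractional ideal of norm $1/\Delta_K$ that contains $\cO$. In particular, $\cO\cdot\cO^\vee\subseteq\cO^\vee$. Set $B=4\rho$.

\begin{lemma}\label{lem:geometry}
\begin{enumerate}
\item[(a)] Every nonzero $z\in\cO^\vee$ has $|z|_2\ge1/\rho$.
\item[(b)] At most $(1+2\rho r)^M$ elements $z\in\cO^\vee$ have $|z|_2\le r$.
\item[(c)] For $\Lambda\in\{\cO,\cO^\vee\}$, every coset of $2\Lambda$ in $\Lambda$ contains an element with $|z|_8\le B$.
\end{enumerate}
\end{lemma}
\begin{proof}
A nonzero $z\in\cO^\vee$ has $\prod_i|z[i]|\ge1/\Delta_K\ge\rho^{-M}$, so (a) follows from the AM--GM inequality. Part (b) follows by packing balls of radius $1/(2\rho)$.

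For (c), part (a) shows that Fact~\ref{fact:smooth} applies to both lattices. The Gaussian there has $\E[|\bg|_8^8]=105\rho^8/(2\pi)^4\le\rho^8/10$, so $|\bg|_8\le\rho$ with probability at least $0.9$. Hence the image $A$ of the ball $\{x:|x|_8\le\rho\}$ in $\R^M/\Lambda$ has measure at least $0.9-2^{-M-1}>1/2$. It follows that $A$ meets $x-A$ for every $x$. In other words, every $x\in\R^M$ is within $|\cdot|_8$-distance $2\rho$ of $\Lambda$. Given $z\in\Lambda$, apply this to $x=z/2$ and multiply by two.
\end{proof}

By part (c), we can fix systems of representatives $S$ for $\cO/2\cO$ and $S^\vee$ for $\cO^\vee/2\cO^\vee$, both containing $0$, whose elements satisfy $|z|_8\le B$. Each has exactly $2^M$ elements. For $\bs\in S^n$ and $\ba\in(S^\vee)^n$, write $\bs\cdot\ba=\sum_js_ja_j$. By H\"older's inequality, $\bs\cdot\ba$ lies in the set
\begin{equation}\label{eq:Z}
Z_n=\{t\in\cO^\vee:|t|_4\le nB^2\},\qquad\text{and}\qquad|Z_n|\le(1+2\rho nB^2)^M\le(B^3n)^M .
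\end{equation}

The next lemma turns a system of such equations into a halfspace. Its margin is independent of $M$.

\begin{lemma}[Embedding]\label{lem:embed}
Let $n,L\ge1$, $d=LM(n+1)^2+1$ and $\theta=1/(B^6Ln^2)$. There are maps $W:S^n\to\B_d$ and $X:((S^\vee)^n\times Z_n)^L\to\B_d$ such that, for $\bw=W(\bs)$ and $\bx=X\big((\ba^{(r)},t^{(r)})_{0\le r<L}\big)$,
\[
\ip{\bw}{\bx}=\theta\ \text{ if }\bs\cdot\ba^{(r)}=t^{(r)}\text{ for all }r,\qquad
\ip{\bw}{\bx}\le-\theta\ \text{ otherwise.}
\]
The last coordinate of $\bx$ is always $1/\sqrt2$.
\end{lemma}
\begin{proof}
For each conjugate $i$ and each $r$, define vectors in $\R^{n+1}$ by
\[
\bar\bs_i=\big(s_1[i],\dots,s_n[i],\,B\sqrt n\big),\qquad
\bar\ba_{r,i}=\Big(a^{(r)}_1[i],\dots,a^{(r)}_n[i],\,-\frac{t^{(r)}[i]}{B\sqrt n}\Big).
\]
Then $\ip{\bar\bs_i}{\bar\ba_{r,i}}=(\bs\cdot\ba^{(r)}-t^{(r)})[i]$. By the triangle inequality,
\[
\Big(\frac1M\sum_i\|\bar\ba_{r,i}\|_2^4\Big)^{1/2}\le\sum_{j=1}^n|a^{(r)}_j|_4^2+\frac{|t^{(r)}|_4^2}{nB^2}\le2nB^2,
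\]
and the same bound holds for the $\bar\bs_i$. Hence the vectors
\[
\bw_0=\frac{(\bar\bs_i\otimes\bar\bs_i)_{r,i}}{2nB^2\sqrt{LM}},\qquad
\bx_0=\frac{(\bar\ba_{r,i}\otimes\bar\ba_{r,i})_{r,i}}{2nB^2\sqrt{LM}}
\]
have norm at most $1$. Their inner product is
\[
\ip{\bw_0}{\bx_0}=\frac1{4B^4Ln^2}\sum_r\big|\bs\cdot\ba^{(r)}-t^{(r)}\big|_2^2 .
\]
This is zero if all the equations hold. Otherwise, by Lemma~\ref{lem:geometry}(a), it is at least $1/(4\rho^2B^4Ln^2)=4\theta$. Set $\bw=(-\bw_0,2\theta)/\sqrt2$ and $\bx=(\bx_0,1)/\sqrt2$, so that $\ip{\bw}{\bx}=\theta-\ip{\bw_0}{\bx_0}/2$.
\end{proof}

\subsection{Hard Massart Instances and Proof of Theorem~\ref{thm:sq}}

Here we use a single equation, so $L=1$. Give $\Omega=(S^\vee)^n\times Z_n$ the uniform distribution, and let $E_\bs=\{(\ba,t)\in\Omega:\bs\cdot\ba=t\}$. This event has probability exactly $1/|Z_n|$. We first show that a tiny pointwise change to its indicator makes it nearly uncorrelated with any fixed query.

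\begin{lemma}\label{lem:hide}
There are functions $g_\bs:\Omega\to\R$, for $\bs\in S^n$, such that:
\begin{enumerate}
\item[(a)] $|g_\bs-\one_{E_\bs}|\le2^{1-M/2}$ pointwise.
\item[(b)] For every $\psi:\Omega\to[-1,1]$ and uniformly random $\bs\in S^n$, we have $\E_\bs\big[(\E_\Omega[\psi g_\bs])^2\big]\le2^{-Mn/4}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Give the torus $\R^M/\cO$ its uniform probability measure. For $z\in\cO^\vee$, the function $\xi\mapsto\ee(\Tr(\xi z))$ is a character of this torus, so
\begin{equation}\label{eq:orth}
\int\ee(\Tr(\xi z))\,d\xi=\one\{z=0\}.
\end{equation}
Let $\bF_\xi$ be the $S\times S^\vee$ matrix with entries $2^{-M}\ee(\Tr(\xi sa))$. Bounding the largest singular value by the sum of fourth powers gives
\[
\|\bF_\xi\|_2^4\le\E_{s,s',a,a'}\big[\ee\big(\Tr(\xi(s-s')(a-a'))\big)\big],
\]
where $s,s'\in S$ and $a,a'\in S^\vee$ are independent and uniform. Since $K$ is a field, the product $(s-s')(a-a')$ vanishes only if $s=s'$ or $a=a'$. By~\eqref{eq:orth}, we get $\int\|\bF_\xi\|_2^4\,d\xi\le2^{1-M}$.

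Let $H=\{\xi:\|\bF_\xi\|_2\le2^{-M/8}\}$. By Markov's inequality, its complement has measure at most $2^{1-M/2}$. Define
\[
g_\bs(\ba,t)=\int_H\ee\big(\Tr(\xi(\bs\cdot\ba-t))\big)\,d\xi .
\]
This is real because $H=-H$, and (a) follows from~\eqref{eq:orth}.

For (b), fix $\xi\in H$ and $t\in Z_n$. The function $\bs\mapsto\E_\ba[\ee(\Tr(\xi\,\bs\cdot\ba))\psi(\ba,t)]$ is $\bF_\xi^{\otimes n}$ applied to the vector $\psi(\cdot,t)$. Its root mean square over $\bs$ is therefore at most $\|\bF_\xi\|_2^n\le2^{-Mn/8}$. We obtain $\E_\Omega[\psi g_\bs]$ from this function by multiplying by $\ee(-\Tr(\xi t))$, averaging over $t$, and integrating over $H$. Minkowski's inequality gives (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
Let $n=\lfloor1/(B^3\sqrt{2\gamma})\rfloor$, so that $\theta\ge2\gamma$ in Lemma~\ref{lem:embed}. Let $M$ be the largest power of two with $(B^3n)^M\le1/(4\eps)$. Then $M=\Theta(\log(1/\eps)/\log(1/\gamma))$, so $d=O(\log(1/\eps)/\gamma)$. If $C$ is large enough, then $M\ge2\log(4/\eta)$. Put
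\[
\tau=2^{-Mn/16}=\eps^{\Theta(1/(\sqrt\gamma\log(1/\gamma)))}.
\]
If $\gamma_0$ is small enough, then $\tau<\min\{\eps,1/24\}$. We show that $1/\tau$ queries of tolerance $\tau$ do not suffice.

\paragraph{The distributions.}
In $\D_\bs$, draw $(\ba,t)\in\Omega$ uniformly, set $\bx=X(\ba,t)$, and draw $y\in\{\pm1\}$ with mean $(1-\eta)(2g_\bs(\ba,t)-1)$. By Lemma~\ref{lem:embed}, the halfspace $f_\bs=h_{W(\bs)}$ equals $2\cdot\one_{E_\bs}-1$ and has hard margin $\gamma$. By Lemma~\ref{lem:hide}(a) and the bound on $M$, we have $|(2g_\bs-1)-f_\bs|\le\eta$. Hence
\begin{equation}\label{eq:massart}
\E[yf_\bs(\bx)\mid\ba,t]\in[(1-\eta)^2,\,1-\eta^2]\subseteq[1-2\eta,\,1].
\end{equation}
So $\D_\bs$ is well defined and has $\eta$-Massart noise. Let $\D_0$ have the same marginal on $\bx$, with $y$ independent of $\bx$ and of mean $-(1-\eta)$.

\paragraph{Answering the queries.}
Write a query as $\chi(\bx,y)=\chi_0(\bx)+y\psi(\bx)$, where $|\psi|\le1$. Then
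\[
\E_{\D_\bs}[\chi]-\E_{\D_0}[\chi]=2(1-\eta)\,\E_\Omega[(\psi\circ X)\,g_\bs].
\]
By Lemma~\ref{lem:hide}(b) and Markov's inequality, this exceeds $\tau$ in absolute value for at most a $4\cdot2^{-Mn/4}/\tau^2=4\tau^2$ fraction of the secrets $\bs$.

Fix the coins of the algorithm, answer each query by its expectation under $\D_0$, and let $h$ be the output. Call $\bs$ \emph{typical} if these queries, and the two further queries $yh(\bx)$ and $y$, all have expectations under $\D_\bs$ within $\tau$ of those under $\D_0$. The fraction of secrets that are not typical is at most $4\tau^2(1/\tau+2)\le12\tau<1/2$.

\paragraph{The excess error.}
For a typical $\bs$, our answers are valid for $\D_\bs$, and $\E_{\D_\bs}[yh(\bx)]\le1-\eta+\tau$. On the other hand, by~\eqref{eq:massart}, \eqref{eq:Z} and $\eta\le1/4$,
\[
\E_{\D_\bs}[yf_\bs(\bx)]=2\,\E_{\D_\bs}[y\one_{E_\bs}]-\E_{\D_\bs}[y]\ \ge\ \frac{2(1-2\eta)}{|Z_n|}+1-\eta-\tau\ \ge\ 8\eps+1-\eta-\tau .
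\]
So the error of $h$ exceeds that of $f_\bs$, which is $\opt^{\D_\bs}_\gamma$, by at least $4\eps-\tau>\eps$.

By averaging over the coins, some $\bs$ is typical with probability more than $1/2$. On this $\D_\bs$, the algorithm fails with probability more than $1/2$ against the oracle that gives the $\D_0$ answer whenever that answer is valid.
\end{proof}

\begin{remark}
In these instances the noise rate at every point is within $\eps^{\Omega(1/\log(1/\gamma))}$ of $\eta/2$. If it were exactly $\eta/2$, the problem would be solvable in polynomial time~\cite{BFKV98}.
\end{remark}

\subsection{Reduction from Continuous LWE and Proof of Theorem~\ref{thm:clwe}}

The reduction has two steps. We first show that a $1$-agnostic learner can detect an exponentially weak correlation with a linear function modulo a power of two. We then obtain such a correlation from CLWE, with a modulus that does not grow with the dimension. Real arithmetic and sampling are carried out to $\poly(m)$ bits. This changes the distribution of each example by at most $2^{-m^2}$ in total variation, and we ignore it below.

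\subsubsection{From Modular Inner Products to Halfspaces}

\begin{proposition}\label{prop:reduction}
Let $M$ be a power of two, $m=Mn$, $q=2^L$ and $N=(B^3nL)^{ML}$. Let $\gamma\le1/(2B^6L^3n^2)$. There is a randomized circuit of size $\poly(N,m)$ that maps a pair $(\bv,b)\in\Z_q^m\times\R/\Z$ to a labeled example in dimension $d=O(L^3Mn^2)$. For any distribution of $(\bv,b)$, the resulting distribution $\D$ satisfies:
\begin{itemize}
\item (Completeness) If $\E[\cos2\pi(b-\ip{\bu}{\bv}/q)]\ge\lambda>0$ for some $\bu\in\Z_q^m$, then $\opt^\D_\gamma\le\frac12-\frac\lambda{2N}$.
\item (Soundness) If $\E[\ee(b)\mid\bv]=0$, then every hypothesis has error exactly $\frac12$ on $\D$.
\end{itemize}
\end{proposition}
\begin{proof}
Let $\beta_1,\dots,\beta_M$ be a $\Z$-basis of $\cO$, and let $\beta^\vee_1,\dots,\beta^\vee_M$ be the dual basis of $\cO^\vee$. Lift $\bu$ and $\bv$ to integer vectors, and split each into $n$ blocks of length $M$. Put $\hat u_j=\sum_iu_{j,i}\beta_i$ and $\hat v_j=\sum_iv_{j,i}\beta_i^\vee$. Then $\ip{\bu}{\bv}=\Tr\big(\sum_j\hat u_j\hat v_j\big)$.

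Repeatedly subtracting the representative modulo $2$ and dividing by $2$ gives binary expansions
\[
\hat u_j\equiv\sum_{l=0}^{L-1}2^ls_{j,l}\pmod{q\cO},\qquad
\hat v_j\equiv\sum_{l=0}^{L-1}2^la_{j,l}\pmod{q\cO^\vee},
\]
with digits $s_{j,l}\in S$ and $a_{j,l}\in S^\vee$. Set $a_{j,l}=0$ for $l<0$. Let $\bs=(s_{j,l})_{j,l}\in S^{nL}$, and for $0\le r<L$ let $\ba^{(r)}=(a_{j,r-l})_{j,l}\in(S^\vee)^{nL}$. Since $\Tr(\cO\cdot\cO^\vee)\subseteq\Z$, multiplying out gives
\begin{equation}\label{eq:digits}
\ip{\bu}{\bv}\equiv\sum_{r=0}^{L-1}2^r\,\Tr(\bs\cdot\ba^{(r)})\pmod q .
\end{equation}
Note that $\bs$ depends only on $\bu$, and the $\ba^{(r)}$ depend only on $\bv$.

Given $(\bv,b)$, the circuit computes the $\ba^{(r)}$ and draws $t^{(0)},\dots,t^{(L-1)}\in Z_{nL}$ independently and uniformly. It outputs $\bx=X\big((\ba^{(r)},t^{(r)})_r\big)$, using Lemma~\ref{lem:embed} with $nL$ in place of $n$, and a label $y\in\{\pm1\}$ with mean
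\begin{equation}\label{eq:label}
\cos2\pi\Big(b-\frac1q\sum_{r=0}^{L-1}2^r\,\Tr(t^{(r)})\Big).
\end{equation}
Here $\theta=1/(B^6L^3n^2)\ge2\gamma$. We round $\bx$ by a fixed rule to a rational point of $\B_d$ at distance at most $\theta/4$. This preserves the signs in Lemma~\ref{lem:embed}, with margin greater than $\gamma$.

The circuit needs only a table of the at most $N$ elements of $Z_{nL}\supseteq S^\vee$. For each element, the table lists its coordinates in the dual basis modulo $q$, its trace modulo $q$, and approximations to its conjugates. This gives the size bound.

\paragraph{Completeness.}
Let $E$ be the event that $t^{(r)}=\bs\cdot\ba^{(r)}$ for all $r$. Conditioned on any $(\bv,b)$, it has the same probability $|Z_{nL}|^{-L}\ge1/N$. On $E$, by~\eqref{eq:digits}, the mean~\eqref{eq:label} equals $\cos2\pi(b-\ip{\bu}{\bv}/q)$. Hence $\E[y\one_E]\ge\lambda/N$.

The halfspace given by $W(\bs)$ computes $2\cdot\one_E-1$. The halfspace given by the last standard basis vector computes the constant $1$. Both have margin greater than $\gamma$ on the support of $\D$. Their correlations with $y$ add up to $2\,\E[y\one_E]$, so one of them has correlation at least $\lambda/N$. Its $\gamma$-margin error is at most $\frac12-\frac\lambda{2N}$.

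\paragraph{Soundness.}
The point $\bx$ is determined by $\bv$ and the $t^{(r)}$. Conditioned on these, the expectation of~\eqref{eq:label} is zero. So $y$ is uniform and independent of $\bx$.
\end{proof}

\subsubsection{Rounding Continuous LWE to a Constant Modulus}

We round the secret and the samples coordinate by coordinate. A few coordinates of the secret may be too large for this, so we guess their high-order parts.

\begin{lemma}\label{lem:round}
Let $q=Q^2$ for an integer $Q\ge8$, let $m=Mq$ for an integer $M\ge1$, and let $\|\bz\|_2\le2\sqrt m$. There are $\br\in\Z^m$ with $\|\br\|_1\le256M$ and $\bu\in\Z^m$ with the following property. If $(\bg,b)$ is a CLWE sample with secret $\bz$, and
\begin{equation}\label{eq:round}
\bv=\lfloor Q\bg\rceil,\qquad b'=b-\tfrac Q8\ip{\br}{\bg}\bmod1,
\end{equation}
then $\E[\cos2\pi(b'-\ip{\bu}{\bv}/q)]\ge e^{-100M}$.
\end{lemma}
\begin{proof}
Let $r_i$ be $8z_i/Q$ rounded towards zero. Then $\|\br\|_1\le\|\br\|_2^2\le64\|\bz\|_2^2/q\le256M$. The vector $\bz'=\bz-\frac Q8\br$ satisfies $|z_i'|\le\min\{|z_i|,Q/8\}$. Let $\bu=\lfloor Q\bz'\rceil$. Modulo $1$, we have $b'-\ip{\bu}{\bv}/q=\nu+\sum_iY_i$, where
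\[
Y_i=z_i'g_i-\frac{u_iv_i}q=\Big(z_i'-\frac{u_i}Q\Big)g_i+\frac{u_i}Q\Big(g_i-\frac{v_i}Q\Big).
\]
The $Y_i$ are independent. Each is symmetric, since it is an odd function of $g_i$ outside a null set. By the triangle inequality,
\[
\E[Y_i^2]^{1/2}\le\frac1{2Q}\Big(\frac1{\sqrt{2\pi}}+|z_i'|+\frac1{2Q}\Big)\le\frac{|z_i'|+1}{2Q}.
\]
Therefore
\[
\E[\ee(Y_i)]=\E[\cos2\pi Y_i]\ge1-2\pi^2\,\E[Y_i^2]\ge1-\pi^2\big((z_i')^2+1\big)/q .
\]
The subtracted term is at most $\pi^2/32<1/2$, and $1-x\ge e^{-2x}$ on $[0,1/2]$. Also $\E[\ee(\nu)]=e^{-\pi/4}$. Multiplying these bounds gives
\[
\E\big[\ee(b'-\ip{\bu}{\bv}/q)\big]\ge\exp\Big(-\frac\pi4-\frac{2\pi^2\cdot5m}q\Big)\ge e^{-100M}.\qedhere
\]
\end{proof}

\subsubsection{Putting the Steps Together}

\begin{proof}[Proof of Theorem~\ref{thm:clwe}]
Let $n$ be the largest power of four with $2B^6n^2\log^3n\le1/\gamma$. Then $n=\Theta(\gamma^{-1/2}\log^{-3/2}(1/\gamma))$, and $n\ge64$ if $\gamma_0$ is small. Put $q=n$ and $L=\log n$. These parameters depend only on $\gamma$. Let $M$ range over the powers of two, and set
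\[
m=Mn,\qquad N=(B^3nL)^{ML},\qquad\eps=\frac{e^{-100M}}{8N}.
\]
Thus $\log(1/\eps)=\Theta(M\log^2n)$, with absolute implied constants.

Suppose that a $1$-agnostic learner runs in time $\poly(d)\cdot(1/\eps)^a$, where $a\ge1$. Let $\mathcal R=\{\br\in\Z^m:\|\br\|_1\le256M\}$, which has size at most $\binom{2m+256M}{256M}=n^{O(M)}$. Our distinguisher does the following for each $\br\in\mathcal R$. It transforms fresh samples by~\eqref{eq:round}, reduces $\bv$ modulo $q$, and applies the circuit of Proposition~\ref{prop:reduction}. It runs the learner on the resulting examples. It then uses further examples to estimate the error of the hypothesis to within $\eps$, with failure probability $1/(10|\mathcal R|)$. The distinguisher accepts if some estimate is at most $\frac12-2\eps$.

On CLWE samples, consider the $\br$ of Lemma~\ref{lem:round}. Completeness gives $\opt^\D_\gamma\le\frac12-4\eps$, so the hypothesis has error at most $\frac12-3\eps$ with probability $9/10$. We therefore accept with probability at least $8/10$. On null samples, $b'$ is uniform and independent of $\bv$ for every $\br$. By soundness, we accept with probability at most $1/10$.

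The distinguisher is a circuit of size
\[
\poly(m)\cdot2^{O(aM\log^2n)}=\poly(m)\cdot2^{O(a\log^2n/n)\cdot m},
\]
where the constant in the exponent is absolute. Take $a=c/(\sqrt\gamma\log^{7/2}(1/\gamma))=\Theta(cn/\log^2n)$. Choose $c$ small in terms of $c_0$, and then $\gamma_0$ small enough that $a\ge1$. The size is then below $2^{c_0m}$ for all large $M$, which contradicts Assumption~\ref{ass:clwe}.
\end{proof}

Ordinary LWE needs no rounding. An LWE sample is $(\bv,(\ip{\bu}{\bv}+\nu)/q)$, where $\bv\in\Z_q^m$ is uniform and $\nu$ is independent integer noise. In a null sample the numerator is uniform in $\Z_q$. We assume $\E[\cos(2\pi\nu/q)]\ge1/\poly(m)$, as holds for the usual noise distributions.

\begin{corollary}\label{cor:lwe}
Suppose that, for some constant $C\ge1$, a $1$-agnostic learner runs in time $2^{\tilde O((1/\gamma)^C)}\poly(d/\eps)$, where the tilde hides only powers of $\log(1/\gamma)$. Then LWE samples with a power-of-two modulus $q\le\poly(m)$ can be distinguished from null samples by circuits of size $2^{\tilde O(m^{2C/(2C+1)})}$.
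\end{corollary}
\begin{proof}
Let $n=\lceil m^{1/(2C+1)}\rceil$, let $M$ be the least power of two with $Mn\ge m$, and pad the vectors with zeros. Apply Proposition~\ref{prop:reduction} with $L=\log q$, $\lambda=1/\poly(m)$ and the largest allowed $\gamma$. Run the learner with $\eps=\lambda/(8N)$, and test its hypothesis as above. We have $1/\gamma=\tilde O(n^2)$ and $\log(1/\eps)=\tilde O(m/n)$, so the circuit has size $2^{\tilde O(n^{2C}+m/n)}$.
\end{proof}

\section{Conclusions and Open Problems}

The difference between $\alpha=1$ and $\alpha=1.01$ found in~\cite{DKM19} persists when properness is dropped. Under Assumption~\ref{ass:clwe}, optimal error at a fixed margin costs $(1/\eps)^{(1/\gamma)^{\Theta(1)}}$. For SQ learning with Massart noise, the exponent is $\tilde\Theta(1/\sqrt\gamma)$.

The main open problem is to locate the agnostic exponent between $\gamma^{-1/2}$ and $\gamma^{-1}$. In Lemma~\ref{lem:embed}, all positive points lie at the same small distance from the hyperplane, so a Chebyshev polynomial of degree $O(\log(1/\eps)/\sqrt\gamma)$ already approximates the target. A stronger lower bound would need a different geometry. It would also be interesting to prove our Massart lower bound for all algorithms under a lattice assumption, and to remove its factor $\log(1/\gamma)$.

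\end{document}
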